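# The Median-of-Means Estimator Is Optimal among All Linear Sketches under Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

The Median-of-Means (MoM) estimator compresses $n$ samples into $k$ block means and returns their median. De Juan and Mazuelas recently bounded its error under adversarial contamination, using more blocks to reach faster rates. This leaves open whether overlapping blocks, random projections, or a better aggregation rule can achieve more with the same $k$. We prove that, for Gaussian samples with contamination fraction $\alpha$, every estimator computed from $k$ fixed linear measurements has asymptotic bias at least $\sigma\sqrt{k/n}\,\Phi^{-1}(1/2+\alpha n/k)$. This is exactly the bias of MoM, and the case $k=n$ is Huber's minimax property of the median. For every symmetric unimodal distribution, with no moment assumption, MoM with a suitable block size remains optimal up to a universal factor in $\alpha$. We also show that disjointness of the blocks matters. In particular, Gaussian random projections lose a factor of order at least $\sqrt{\log(n/k)}$.

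## 1 Introduction

The MoM estimator [2] is a standard tool for estimating a mean from heavy-tailed or corrupted data [3]. Unlike the trimmed mean, it needs no access to individual samples, since $k$ sums suffice. Such linear summaries can be merged across machines and computed by secure aggregation. Averaging within groups before applying a robust rule is also used in Byzantine-robust learning [4, 5].

De Juan and Mazuelas [1] analyzed MoM when an adversary replaces a fraction $\alpha$ of the samples. They obtained an asymptotic bias of order $\sqrt\alpha$ for distributions with finite variance, $\alpha^{2/3}$ for sub-exponential distributions, and $\alpha$ for a class of symmetric distributions. The corresponding numbers of blocks have orders $\alpha n$, $\alpha^{2/3}n$, and $n$. All three results therefore lie on one curve,

$$\text{bias}\asymp\alpha\sqrt{n/k}.$$

This curve could be an artifact of disjoint blocks. A single outlier spoils its whole block, whereas $k$ well-chosen linear measurements can locate outliers, as in compressed sensing. We show that no choice of measurements and aggregation rule improves on the curve. In several cases, not even the leading constant can be improved (Table 1).

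**Table 1.** Optimal asymptotic bias from $k=n/m$ linear measurements, where $b_{\mathrm G}=\Phi^{-1}(1/2+\alpha m)/\sqrt m$. The first three rows are in units of the standard deviation. The second and third assume $\alpha m\le0.4$.

| Distributions | Optimal bias | MoM attains it |
|---|---|---|
| Gaussian, every $m$ | $b_{\mathrm G}$ | exactly |
| Sub-exponential or sub-Gaussian, $k\ll\alpha^{2/3}n$ | $(1+o(1))\,b_{\mathrm G}$ | with the leading constant |
| Student's $t_\nu$ ($\nu>2$), Laplace, or logistic, $m\to\infty$ | $(1+o(1))\,b_{\mathrm G}$ | with the leading constant |
| Any symmetric unimodal law | $\min_{\ell\le m}Q_\ell(1/2+\Theta(\alpha m))$, see Section 2.3 | up to a universal factor in $\alpha$ |

The closest earlier result is Huber's theorem that the median has minimax bias for symmetric unimodal distributions [6]. His two-point argument carries over to adversarial contamination. It covers estimators that see all samples, or the means of disjoint blocks of equal size. The later lower bounds in [7, 8] also concern unrestricted estimators and do not depend on $k$; see [8, 9] for the optimality of the trimmed mean. The lower bounds in [1] concern MoM alone.

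For other aggregation rules, Minsker [10] obtained upper bounds containing the term $\alpha\sqrt{n/k}$. He also showed that, without contamination, using a larger number of overlapping blocks improves the constant of MoM [11]. Lower bounds for linear sketches are known for different tasks, including sparse recovery [12] and norm estimation on adversarial inputs [13, 14]. We are not aware of an earlier bound of the present kind for general linear measurements.

Our contributions are the following.

- We prove a finite-sample lower bound for all estimators based on $k$ linear measurements. For Gaussian data it matches the general upper bound of [1], apart from the sampling fluctuation.
- We deduce that the numbers of blocks in the three results above are necessary, in order, for any such estimator.
- We prove that MoM is optimal for each individual symmetric unimodal distribution, up to a universal factor in $\alpha$. For Gaussian scale mixtures we obtain the exact constant as the blocks grow.
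- We quantify the additional error incurred by measurements that are far from sums over disjoint blocks.

Section 2 sets up the problem. Sections 3 and 4 treat Gaussian and symmetric distributions, and Section 5 treats overlapping and dense measurements. Complete proofs appear in Appendices A–C.

**Notations.** We write $\Phi$ for the standard Gaussian distribution function, $G=2\Phi-1$, and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean, $x_+=\max\{x,0\}$, and $\mathrm{TV}$ is the total variation distance. A distribution $\mathrm p$ has mean $\mu_{\mathrm p}$ and variance $\sigma_{\mathrm p}^2$. If $\mathrm p$ is symmetric, $\mu_{\mathrm p}$ denotes its center even when the mean does not exist. The class of Gaussian distributions is $\mathcal P_{\mathrm G}$.

## 2 Preliminaries

### 2.1 Contamination model

Let $X^*\in\mathbb R^n$ have i.i.d. coordinates with distribution $\mathrm p$.

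**Definition 2.1.** A vector $X\in\mathbb R^n$ is an *$\alpha$-contaminated sample* if it differs from $X^*$ in at most $\alpha n$ coordinates. The adversary that produces $X$ knows $X^*$, $\mathrm p$, and the estimator.

We take $\alpha n$ to be an integer. Otherwise, $\alpha$ is replaced by $\lfloor\alpha n\rfloor/n$.

### 2.2 Estimators based on linear sketches

**Definition 2.2.** For $k\le n$, a *$k$-sketch estimator* has the form $\widehat\mu=g(AX)$, where $A\in\mathbb R^{k\times n}$ is any matrix and $g:\mathbb R^k\to\mathbb R$ is any Borel function. Its *compression ratio* is $m=n/k$.

Both $A$ and $g$ may depend on $\alpha$, on the confidence level, and on everything about $\mathrm p$ except its location. We assume that $m$ is an integer whenever it is used as a block size. Theorems 3.1 and 5.1 do not need this assumption.

Fix $\alpha$ and $m$, and let $n\to\infty$. The *asymptotic bias* of a sequence of estimators in a class $\mathcal P$ is the infimum of those $b$ for which

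$$\mathbb P\big[\,|\widehat\mu-\mu_{\mathrm p}|>b\,\sigma_{\mathrm p}\big]\to0$$

uniformly over $\mathrm p\in\mathcal P$ and over attacks. We denote by $b^*(\mathcal P)$ its infimum over sequences of $k$-sketch estimators, and by $b_{\mathrm{MoM}}(\mathcal P)$ its value for MoM with $k$ blocks of size $m$.

Our lower bounds extend, with half the stated probability, to randomized estimators whose random choices are public: one conditions on those choices. The assumption that the adversary knows $A$ cannot be dropped. The median of $k$ secretly chosen samples has the same asymptotic bias as the median of all $n$.

### 2.3 Median-of-Means

MoM returns the median of the means of $k$ disjoint blocks of size $\ell\le m$, with $\ell=m$ unless stated otherwise. Let $Q_\ell$ be the quantile function of

$$B_\ell=\frac{X_1^*+\dots+X_\ell^*}{\ell}-\mu_{\mathrm p}.$$

Theorem 3.1 of [1], applied to the $k\ell$ samples in use, states that with probability at least $1-\delta$,

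$$|\widehat\mu_{\mathrm{MoM}}-\mu_{\mathrm p}|\le\max\Big\{Q_\ell\big(\tfrac12+\epsilon_+\big),\,-Q_\ell\big(\tfrac12-\epsilon_+\big)\Big\},\qquad \epsilon_+=\alpha m+\sqrt{\frac{\log(2/\delta)}{2k}},\tag{1}$$

provided $\epsilon_+<1/2$. Its proof uses only that at most $\alpha n$ blocks are affected, so it holds when the adversary knows the blocks. For Gaussian data and $\ell=m$, the right-hand side is $\sigma_{\mathrm p}\Phi^{-1}(1/2+\epsilon_+)/\sqrt m$.

## 3 Exact optimality of the MoM estimator for Gaussian distributions

### 3.1 A lower bound for every sketch

Our first result is a converse to (1).

**Theorem 3.1.** *Let $\widehat\mu$ be any $k$-sketch estimator, let $\sigma>0$, and suppose that*

$$\epsilon_-=\alpha m-\sqrt{\frac{\log(1/\delta)}{2k}}\in\big(0,\tfrac12\big).$$

*There are a Gaussian distribution $\mathrm p$ with variance $\sigma^2$ and an attack such that, with probability at least $1-\delta$,*

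$$|\widehat\mu-\mu_{\mathrm p}|\ge\frac{\sigma}{\sqrt m}\,\Phi^{-1}\big(\tfrac12+\epsilon_-\big).\tag{2}$$

*Outline of proof* (details in Appendix A). Take $\sigma=1$, and let $A$ have orthonormal rows and columns $a_1,\dots,a_n$. Corrupting sample $j$ moves the sketch by an arbitrary multiple of $a_j$. Changing the mean from $-t$ to $t$ moves it by $2tA\mathbf 1$.

Linear programming writes $A\mathbf 1$ as a sum of at most $k$ multiples of columns, with total length at most $\sqrt{nk}$. A coupling hides each of these displacements by corrupting one sample with a suitable probability. By concavity, the expected total cost is at most $kG(t\sqrt m)$, which is the cost for equal disjoint blocks. A bounded differences inequality with $k$ in place of $n$ then gives the stated probability. ∎

The quantile levels in (1) and (2) differ only by the fluctuation terms. If $\epsilon_+\le0.45$, the two bounds differ by $O(\sigma\sqrt{\log(2/\delta)/n})$, the order of the error without contamination. When $k\le2\alpha n$, no $k$-sketch estimator has any finite error guarantee (see the remark after Lemma A.1). Thus MoM also has the best possible contamination tolerance.

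### 3.2 Consequences for classes of distributions

**Corollary 3.1.** *Let $0<\alpha m<1/2$ and $b_{\mathrm G}=\Phi^{-1}(1/2+\alpha m)/\sqrt m$.*

1. *We have $b^*(\mathcal P_{\mathrm G})=b_{\mathrm{MoM}}(\mathcal P_{\mathrm G})=b_{\mathrm G}$.*
2. *In any class $\mathcal P\supseteq\mathcal P_{\mathrm G}$, an asymptotic bias $b$ requires $k\ge2\pi\alpha^2n/b^2$.*
3. *Suppose that $\mathcal P\supseteq\mathcal P_{\mathrm G}$ and that $\mathbb E|X_1^*-\mu_{\mathrm p}|^3\le K\sigma_{\mathrm p}^3$ for all $\mathrm p\in\mathcal P$, with $K$ fixed. If $\alpha m\le0.4$ and $\alpha m^{3/2}\to\infty$, then $b^*(\mathcal P)$ and $b_{\mathrm{MoM}}(\mathcal P)$ both equal $(1+o(1))\,b_{\mathrm G}$.*

The proof is in Appendix A.3.

By the second statement, biases of orders $\sqrt\alpha$, $\alpha^{2/3}$, and $\alpha$ require $k\gtrsim\alpha n$, $k\gtrsim\alpha^{2/3}n$, and $k\gtrsim n$. These are the choices made in [1].

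The third statement locates the sub-optimality for light tails found in [1]. Its condition $\alpha m^{3/2}\to\infty$ means $k\ll\alpha^{2/3}n$. In that range, MoM is optimal for sub-exponential and sub-Gaussian distributions, including the constant. An estimator can beat the order $\alpha^{2/3}$ only by retaining more measurements.

## 4 Optimality of the MoM estimator for symmetric distributions

Corollary 3.1 concerns the worst case over a class. A sketch designed for one non-Gaussian distribution might do much better, for example by exploiting a sharp peak or removing rare large values. This section rules that out for the distributions covered by Huber's theorem.

### 4.1 Symmetric unimodal distributions

A symmetric distribution is *unimodal* if its distribution function is concave to the right of its center. An atom at the center is allowed.

**Theorem 4.1.** *Fix a symmetric unimodal distribution, and let $Q_\ell$ be as in Section 2.3. Let $\alpha m<1/2$ and*

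$$0<t<\min_{1\le\ell\le m}Q_\ell\Big(\frac12+\frac{\alpha m}{214}\Big).$$

*For every $k$-sketch estimator, there are a translate $\mathrm p$ of this distribution and an attack such that $|\widehat\mu-\mu_{\mathrm p}|\ge t$ with probability at least $1/4$.*

*Outline of proof* (details in Appendix B.1). We represent each sample through a smooth variable with a random scale. Given the scales, a leverage score measures how well the sketch separates that sample from the others. The scores sum to at most $k$. We show that the cost of hiding the shift of a sample with score $1/\ell$ is at most a constant times its cost in a block of size $\ell$. Summing over the samples gives the bound. ∎

By (1), MoM with the best block size has asymptotic error at most $\min_{\ell\le m}Q_\ell(1/2+\alpha m)$. Hence, at a given accuracy, no sketch tolerates more than 214 times as much contamination as MoM. For instance, for a symmetric stable law of index $a\in[1,2]$ and $\alpha m\le0.4$, the optimal asymptotic error has order $\alpha m^{1/a}$.

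We have not optimized the constant 214, but it cannot be replaced by 1. For the uniform law on $[-1/2,1/2]$, the densities of $B_1,B_2,B_3,B_4$ at zero are $1,\,2,\,9/4,\,8/3$. Take $m=3$ and let $\alpha\to0$. Then $\min_{\ell\le3}Q_\ell(1/2+3\alpha)\sim4\alpha/3$. If half the blocks have size 2 and half have size 4, the average density is $7/3$, and the median of the block means has the smaller error $(1+o(1))\,9\alpha/7$.

### 4.2 Gaussian scale mixtures

For many common distributions, the loss in the constant disappears as the blocks grow.

**Theorem 4.2.** *Let $\mathcal P$ consist of the translates of the law of $\sqrt V\,W$, where $W\sim\mathcal N(0,1)$ is independent of $V>0$. Assume that $\mathbb EV<\infty$ and $\mathbb EV^{-1/2}<\infty$. As $m\to\infty$, uniformly over $0<\alpha m\le0.4$,*

$$b^*(\mathcal P)=(1+o(1))\,b_{\mathrm G}\qquad\text{and}\qquad b_{\mathrm{MoM}}(\mathcal P)=(1+o(1))\,b_{\mathrm G}.$$

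The proof is in Appendix B.2.

The two assumptions say that the variance is finite and the density is bounded. They cover the Laplace and logistic laws, and Student's $t_\nu$ for $\nu>2$ [15]. For these laws, knowing the density and optimizing the sketch yields no first-order gain over MoM.

## 5 Sub-optimality of overlapping blocks and dense sketches

We now ask which other sketches can match MoM.

**Definition 5.1.** Let $A$ have rank $k$, and let $P$ be the orthogonal projection onto its row space. The *block coefficient* of $A$ is

$$\kappa(A)=\frac1n\sum_{i,j:\;P_{ii}P_{jj}>0}\frac{(P_{ij})_+^3}{P_{ii}P_{jj}}.$$

Lemma C.1 shows that $\kappa(A)\le1$. Equality holds exactly when the sketch is equivalent to the block sums of a partition of the samples.

**Theorem 5.1.** *In the setting of Theorem 3.1, suppose that $A$ has rank $k$ and $\kappa(A)\le\kappa\le1$. There are a Gaussian distribution $\mathrm p$ with variance $\sigma^2$ and an attack such that, with probability at least $1-\delta$,*

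$$|\widehat\mu-\mu_{\mathrm p}|\ge\Lambda(\kappa)\,\frac{\sigma\epsilon_-}{\sqrt m},\qquad \Lambda(\kappa)=\max\Big\{\sqrt{2\pi}\Big(1+\frac{(1-\kappa)^2}{40}\Big),\ \Phi^{-1}\Big(1-\frac\kappa2\Big)\Big\}.$$

The proof is in Appendix C.1.

The asymptotic bias is therefore at least $\Lambda(\kappa)\,\alpha\sqrt m$. That of MoM is $(1+O(\alpha^2m^2))\sqrt{2\pi}\,\alpha\sqrt m$. Consequently, any sketch that matches MoM as $\alpha m\to0$ must have $\kappa(A)\to1$.

At the other extreme, $\Lambda(\kappa)\sim\sqrt{2\log(1/\kappa)}$ as $\kappa\to0$. For an example with overlapping blocks, index the samples by the affine plane over a field with $q$ elements, and sum along the lines in $r\le q$ directions. Then

$$P_{ii}=\frac rq-\frac{r-1}{q^2},\qquad P_{ij}\le\frac1q-\frac{r-1}{q^2}\le\frac{P_{ii}}r\quad(i\ne j).$$

Lemma C.1 gives $\kappa(A)\le1/m+1/r$, and disjoint copies give arbitrarily large $n$. Whatever the aggregation rule, this design loses a factor of order at least $\sqrt{\log\min\{m,r\}}$.

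For random projections, the logarithmic loss in Theorem 5.1 has the right order whenever $m=\alpha^{-a}$ with $a\in(0,1)$ fixed.

**Corollary 5.1.** *Let $A$ have first row $\mathbf 1^\top$ and independent standard Gaussian entries elsewhere. There are universal constants $c,C>0$ with the following property. If $m\ge2$, $\alpha\le1/4$, and $\alpha m\log(1/\alpha)\le c$, then, outside an event for $A$ of vanishing probability, the best asymptotic bias attainable from $AX$ in $\mathcal P_{\mathrm G}$ lies between*

$$c\,\alpha\sqrt{m\log m}\qquad\text{and}\qquad C\,\alpha\sqrt{m\log(1/\alpha)}.$$

The proof is in Appendix C.2.

## 6 Conclusion

The trade-off between the number of blocks and the bias in [1] is a limit on all linear compression of contaminated data. MoM attains this limit exactly for Gaussian distributions, and up to a universal factor in $\alpha$ for every symmetric unimodal distribution. Heavily overlapping blocks and random projections do worse. Our results concern measurements fixed before the data are seen. Whether adaptively chosen measurements can do better remains open.

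## A Proofs for Gaussian Distributions

The following conventions apply in all appendices. We put $s=\alpha n$. By enlarging the row space if necessary and changing its basis, we assume $AA^\top=I_k$. The columns $a_1,\dots,a_n$ then satisfy

$$\sum_ja_ja_j^\top=I_k,\qquad\sum_j\|a_j\|^2=k,\qquad\sum_j\|a_j\|\le\sqrt{nk}.\tag{3}$$

For $a_j\ne0$, let $u_j=a_j/\|a_j\|$ and $\Pi_j=I_k-u_ju_j^\top$. Sums involving $u_j$ or $\Pi_j$ omit zero columns. We write $X^*=\xi+\mu_{\mathrm p}\mathbf 1$ and compare the two centers $\mu_{\mathrm p}=\pm t$.

### A.1 Auxiliary lemmas

Call a universally measurable function $f:\mathbb R^n\to\mathbb R$ *admissible* if $f(x)$ depends only on $Ax$, and changing one coordinate of $x$ changes $f(x)$ by at most 1. Equivalently, $f(x)=F(Ax)$, where $F$ oscillates by at most 1 on every line parallel to a column of $A$. Every vector in $\mathbb R^k$ is a combination of $k$ columns, so the total oscillation of $f$ is at most $k$. Define

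$$D(t)=\mathbb Ef(\xi+t\mathbf 1)-\mathbb Ef(\xi-t\mathbf 1).$$

The first lemma measures the Hamming distance to a decision region. Concentration of such distances is a known route to poisoning attacks [16].

**Lemma A.1.** *Suppose that $g$ takes both positive and non-positive values. There is an admissible $f$ with values in $\mathbb Z+1/2$ such that the adversary can force $\widehat\mu\le0$ when $f(X^*)<s$, and can force $\widehat\mu>0$ when $f(X^*)>-s$.*

*Proof.* Let $\Omega=\{x:g(Ax)\le0\}$ and let $d$ be the Hamming distance. Put

$$f(x)=\begin{cases}d(x,\Omega)-1/2,&x\notin\Omega,\\ 1/2-d(x,\Omega^c),&x\in\Omega.\end{cases}$$

Both $\Omega$ and $d$ are invariant under translations by $\ker A$, so $f(x)$ depends only on $Ax$. Consider two points at Hamming distance one. If both lie in $\Omega$ or both lie in $\Omega^c$, their values differ by at most 1. Otherwise their values are $1/2$ and $-1/2$. The inequalities $f(x)<s$ and $f(x)>-s$ imply $d(x,\Omega)\le s$ and $d(x,\Omega^c)\le s$, respectively.

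Hamming neighborhoods of Borel sets are analytic, so $f$ is universally measurable. The attacks can be chosen universally measurable by the Jankov–von Neumann selection theorem. ∎

If $g$ is always positive or always non-positive, its error is surely at least $t$ at one of the centers $\pm t$. We exclude this trivial case from now on. We say that the attack *succeeds at $t$* if $f(\xi+t\mathbf 1)<s$, and *succeeds at $-t$* if $f(\xi-t\mathbf 1)>-s$. Success forces an error of at least $t$. For any $r$,

$$D(t)\le2(s-r)\ \Longrightarrow\ \mathbb Ef(\xi+t\mathbf 1)\le s-r\ \text{ or }\ \mathbb Ef(\xi-t\mathbf 1)\ge-s+r.\tag{4}$$

*Remark.* If $k\le2s$, then $f$ cannot take both a value at least $s+1/2$ and a value at most $-s-1/2$. One attack therefore always succeeds, for every $t$. This is the threshold familiar from error correction.

**Lemma A.2.** *For any random vector $\xi$, any admissible $f$, and any $c\in\mathbb R^n$ with $Ac=A\mathbf 1$,*

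$$D(t)\le\sum_{j=1}^n\mathrm{TV}(A\xi,\ A\xi+2tc_ja_j).$$

*Proof.* Let $Y_j=A\xi-tA\mathbf 1+2t\sum_{i\le j}c_ia_i$, so that $D(t)=\mathbb EF(Y_n)-\mathbb EF(Y_0)$. Fix $j$ with $a_j\neq0$, and let $\nu$ and $\nu'$ be the laws of $Y_{j-1}$ and $Y_j$. They have the same projection onto $a_j^\perp$. Hence so do $\nu-\nu\wedge\nu'$ and $\nu'-\nu\wedge\nu'$, each of which has mass $\mathrm{TV}(\nu,\nu')$.

Couple these two remainders conditionally on their common projection, and couple the common part $\nu\wedge\nu'$ identically. The resulting pair always differs by a multiple of $a_j$, and is unequal with probability at most $\mathrm{TV}(\nu,\nu')$. Therefore

$$\mathbb EF(Y_j)-\mathbb EF(Y_{j-1})\le\mathrm{TV}(\nu,\nu')=\mathrm{TV}(A\xi,\ A\xi+2tc_ja_j).$$

Summing over $j$ proves the claim. ∎

**Lemma A.3.** *Suppose that $A\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and let $w_j=\|\Sigma^{-1/2}a_j\|$. For every admissible $f$ and $t>0$,*

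$$D(t)\le k\,G\Big(\frac tk\sum_{j=1}^nw_j\Big).$$

*Proof.* Minimize $\sum_jc_jw_j$ subject to $c\ge0$ and $Ac=A\mathbf 1$. This linear program is bounded below, has $k$ equality constraints, and admits $c=\mathbf 1$. It therefore has an optimal solution with at most $k$ nonzero entries, and this solution satisfies $\sum_jc_jw_j\le\sum_jw_j$.

For this $c$, the $j$-th term in Lemma A.2 equals $G(tc_jw_j)$. The function $G$ is increasing and concave on $[0,\infty)$, with $G(0)=0$. Jensen's inequality, applied over $k$ indices containing the support of $c$, gives the result. ∎

The usual bounded differences inequality gives fluctuations of order $\sqrt n$. For admissible functions of a Gaussian vector they have order at most $\sqrt k$.

**Lemma A.4.** *If $f$ is admissible and $X^*\sim\mathcal N(\theta\mathbf 1,\sigma^2I_n)$, then*

$$\log\mathbb Ee^{\lambda(f(X^*)-\mathbb Ef(X^*))}\le k\lambda^2/8\qquad\text{for all }\lambda\in\mathbb R.$$

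*In particular, $\operatorname{Var}f(X^*)\le k/4$, and a deviation of at least $r$ in a given direction has probability at most $e^{-2r^2/k}$.*

*Proof.* Write $f(X^*)=H(Z)$, where $Z\sim\mathcal N(0,I_k)$ and $H(z)=F(\theta A\mathbf 1+\sigma z)$. Let $\mathbb E_j$ denote expectation given $\Pi_jZ$. Put $\operatorname{Ent}\varphi=\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi$, and define $\operatorname{Ent}_j$ in the same way from $\mathbb E_j$. For $\varphi=e^{\lambda H}$, we have

$$\sum_j\|a_j\|^2\operatorname{Ent}(\mathbb E_j\varphi)\le(k-1)\operatorname{Ent}\varphi.\tag{5}$$

This is the entropic form of the geometric Brascamp–Lieb inequality [17, 18], and we recall its semigroup proof. Let $\varphi_\tau$ be the Ornstein–Uhlenbeck evolution of $\varphi$, and let $J(\varphi)=\mathbb E[\|\nabla\varphi\|^2/\varphi]$. Then $\operatorname{Ent}\varphi=\int_0^\infty J(\varphi_\tau)\,d\tau$. The evolution commutes with $\mathbb E_j$, and $\nabla\mathbb E_j\varphi_\tau=\mathbb E_j[\Pi_j\nabla\varphi_\tau]$. By Cauchy–Schwarz,

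$$J(\mathbb E_j\varphi_\tau)\le\mathbb E\big[\|\Pi_j\nabla\varphi_\tau\|^2/\varphi_\tau\big].$$

By (3), $\sum_j\|a_j\|^2\Pi_j=(k-1)I_k$. Summing with weights $\|a_j\|^2$ and integrating over $\tau$ gives (5).

Since $\operatorname{Ent}\varphi-\operatorname{Ent}(\mathbb E_j\varphi)=\mathbb E\operatorname{Ent}_j\varphi$, inequality (5) is equivalent to

$$\operatorname{Ent}\varphi\le\sum_j\|a_j\|^2\,\mathbb E\operatorname{Ent}_j\varphi.$$

We finish by the entropy method [19, Ch. 6]. Given $\Pi_jZ$, the variable $H(Z)$ lies in an interval of length 1. Thus $L_j(\lambda)=\log\mathbb E_je^{\lambda H}$ satisfies $L_j''\le1/4$, and

$$\frac{\operatorname{Ent}_j\varphi}{\mathbb E_j\varphi}=\lambda L_j'(\lambda)-L_j(\lambda)=\int_0^\lambda xL_j''(x)\,dx\le\frac{\lambda^2}8.$$

It follows that $L(\lambda)=\log\mathbb Ee^{\lambda H}$ satisfies $(L(\lambda)/\lambda)'\le k/8$. Integrating from zero proves the claim for $\lambda>0$. For $\lambda<0$, apply it to $-f$. ∎

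### A.2 Proof of Theorem 3.1

Let $t=\sigma\Phi^{-1}(1/2+\epsilon_-)/\sqrt m$ and $r=\sqrt{k\log(1/\delta)/2}$. Take $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $f$ from Lemma A.1. By Lemma A.3 and (3),

$$D(t)\le kG(t\sqrt m/\sigma)=2k\epsilon_-=2(s-r).$$

By (4), at one of the two centers the attack can fail only if $f(X^*)$ deviates from its mean by at least $r$ in a given direction. By Lemma A.4, this has probability at most $e^{-2r^2/k}=\delta$. ∎

### A.3 Proof of Corollary 3.1

Letting $n\to\infty$ in (1) and (2) proves the first statement. The lower bound $b^*(\mathcal P)\ge b_{\mathrm G}$ holds for any $\mathcal P\supseteq\mathcal P_{\mathrm G}$, whether or not $m$ is an integer. Since $\Phi^{-1}(1/2+x)\ge\sqrt{2\pi}\,x$, we have $b_{\mathrm G}\ge\sqrt{2\pi}\,\alpha\sqrt{n/k}$, which proves the second statement.

For the third, we use normal approximation as in [1, 20]. By the Berry–Esseen theorem, the distribution function of $\sqrt mB_m/\sigma_{\mathrm p}$ is within $K/\sqrt m$ of $\Phi$. Hence (1) gives

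$$b_{\mathrm G}\le b^*(\mathcal P)\le b_{\mathrm{MoM}}(\mathcal P)\le\frac1{\sqrt m}\,\Phi^{-1}\Big(\frac12+\alpha m+\frac K{\sqrt m}\Big).$$

The hypotheses give $K/\sqrt m=o(\alpha m)$. Since $\Phi^{-1}$ is Lipschitz on $[0.5,0.95]$, the right-hand side is $(1+o(1))\,b_{\mathrm G}$. ∎

## B Proofs for Symmetric Distributions

Let $V_1,\dots,V_n$ be i.i.d. copies of a random variable $V\ge0$. Define

$$h_j=\min\Big\{\sum_{i\ne j}v_i^2:\ \sum_{i\ne j}v_i\sqrt{V_i}\,a_i=a_j\Big\},\qquad\gamma(h)=\mathbb E\,\frac{Vh}{1+Vh}.$$

We use the conventions $\min\emptyset=\infty$, $0\cdot\infty=0$, and $\infty/(1+\infty)=1$. Note that $h_j$ is independent of $V_j$. The next lemma is a leave-one-out identity for leverage scores. Identities of this kind are used for row sampling in [21].

**Lemma B.1.** *The orthogonal projection onto the row space of $A\operatorname{diag}(\sqrt{V_1},\dots,\sqrt{V_n})$ has diagonal entries $\tau_j=V_jh_j/(1+V_jh_j)$. Consequently,*

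$$\sum_j\mathbb E\gamma(h_j)\le k.\tag{6}$$

*Proof.* The entry $\tau_j$ is the least value of $\|v\|^2$ subject to $\sum_iv_i\sqrt{V_i}\,a_i=\sqrt{V_j}\,a_j$. Fixing $v_j=x$ and minimizing over the other coordinates gives

$$\tau_j=\min_x\big\{x^2+(1-x)^2V_jh_j\big\}=\frac{V_jh_j}{1+V_jh_j}.$$

The projection has trace at most $k$. Taking expectations and using the independence of $V_j$ and $h_j$ proves (6). ∎

### B.1 Proof of Theorem 4.1

Put $q=\max_{\ell\le m}\mathbb P[|B_\ell|\le t]$. By symmetry and the choice of $t$, we have $q<\alpha m/107<1/2$. We first show that every admissible function satisfies $D(t)\le107kq$.

*Step 1: a smooth component.* By Khinchine's representation [22], $\xi_i=R_iU_i$, where $R_i\ge0$ is independent of the variable $U_i$, which is uniform on $[-1,1]$. The uniform density is the average of the two densities $\cos^2(\pi u/2)$ and $\sin^2(\pi u/2)$ on $[-1,1]$. Using fair coins $\chi_i\in\{0,1\}$, we can thus write

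$$\xi_i=\sqrt{V_i}\,\zeta_i+M_i,\qquad V_i=\chi_iR_i^2,\qquad M_i=(1-\chi_i)R_i\zeta_i'.$$

Here $\zeta_i$ and $\zeta_i'$ have these two densities, and all $R_i,\chi_i,\zeta_i,\zeta_i'$ are independent.

The density of $\zeta_i$ is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$. If $\varrho$ denotes the joint density of $\zeta$, Cauchy–Schwarz gives

$$\mathrm{TV}(\zeta,\zeta+v)\le\frac12\int|\langle v,\nabla\varrho\rangle|\le\frac\pi2\|v\|.\tag{7}$$

*Step 2: the cost of one column.* Condition on $(V_i)_{i\ne j}$. We bound the conditional total variation distance between $A\xi$ and $A\xi+2ta_j$ in two ways.

If $h_j<\infty$, let $v$ attain the minimum that defines it, and set $v_j=0$. Shifting $\zeta$ by $2tv$ shifts $A\xi$ by $2ta_j$. By (7), the distance is at most $\pi t\sqrt{h_j}$.

Alternatively, shift $\xi_j$ by $2t$. This bounds the distance by

$$\mathrm{TV}(\xi_j,\xi_j+2t)\le\mathbb E\min\{1,t/R_j\}=\mathbb P[|\xi_j|\le t]\le q.$$

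Averaging over the conditioning and applying Lemma A.2 with $c=\mathbf 1$, we obtain

$$D(t)\le\sum_j\mathbb E\min\big\{q,\ \pi t\sqrt{h_j}\big\}.\tag{8}$$

*Step 3: comparison with a block.* For $h\in[0,\infty]$, let $\omega=\mathbb E\min\{1,R_1^2h\}$. We claim that

$$\min\{q,\ \pi t\sqrt h\}\le2\pi q\Big(\frac1m+4\omega\Big).\tag{9}$$

This is immediate if $h=0$ or $\omega>1/2$. Otherwise, let $\ell=\min\{m,\lfloor1/(2\omega)\rfloor\}\ge1$, with $\ell=m$ if $\omega=0$, and put $S=\xi_1+\dots+\xi_\ell$. Chebyshev's inequality, applied conditionally on the $R_i$, gives

$$\mathbb P\big[|S|>h^{-1/2}\big]\le\mathbb E\min\Big\{1,\ h\sum_{i\le\ell}R_i^2\Big\}\le\ell\omega\le\frac12.$$

A sum of independent symmetric unimodal variables is symmetric unimodal by Wintner's theorem [22]. Hence $x\mapsto\mathbb P[|S|\le x]$ is concave on $[0,\infty)$, and

$$q\ge\mathbb P[|S|\le\ell t]\ge\tfrac12\min\{1,\ \ell t\sqrt h\}.$$

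Since $q<1/2$, this forces $t\sqrt h\le2q/\ell$. Finally, $1/\ell\le\max\{1/m,4\omega\}$, which proves (9).

*Step 4: summation.* We have $\gamma(h)=\frac12\mathbb E[R_1^2h/(1+R_1^2h)]\ge\omega/4$. Combining (6), (8), and (9),

$$D(t)\le2\pi q\Big(\frac nm+16k\Big)=34\pi kq\le107kq\le s.$$

Now take the function from Lemma A.1 and clip it to $[-s-1/2,\,s+1/2]$, which preserves admissibility. Let $\delta_+$ and $\delta_-$ be the success probabilities of the two attacks. When the attack at $\pm t$ fails, the clipped function equals $\pm(s+1/2)$. Therefore

$$s\ge D(t)\ge(2s+1)(1-\delta_+-\delta_-),$$

and $\max\{\delta_+,\delta_-\}\ge1/4$. ∎

### B.2 Proof of Theorem 4.2

*Lower bound.* Write $\sigma^2=\mathbb EV$. Given the scales $V_i$, the vector $A\xi$ is Gaussian with the invertible covariance $\Sigma=A\operatorname{diag}(V_1,\dots,V_n)A^\top$. The quantities $w_j=\|\Sigma^{-1/2}a_j\|$ satisfy $V_jw_j^2=\tau_j$. Lemma B.1 therefore gives $w_j^2\le\min\{h_j,1/V_j\}$.

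Let $\eta=m^{-1/4}$ and $\sigma_\eta^2=\mathbb E[V/(1+\eta V)]$. Then $\gamma(h)\ge\sigma_\eta^2\min\{h,\eta\}$, so (6) yields

$$\sum_j\mathbb E\big[h_j\,\mathbb I\{h_j\le\eta\}\big]\le\frac k{\sigma_\eta^2},\qquad\sum_j\mathbb P[h_j>\eta]\le\frac k{\eta\sigma_\eta^2}.$$

On $\{h_j\le\eta\}$ we use $w_j\le\sqrt{h_j}$ and Cauchy–Schwarz. On $\{h_j>\eta\}$ we use $w_j\le V_j^{-1/2}$ and the independence of $V_j$ and $h_j$. This gives

$$\mathbb E\sum_jw_j\le\sqrt{nk}\,\Big(\frac1{\sigma_\eta}+\frac{\mathbb EV^{-1/2}}{m^{1/4}\sigma_\eta^2}\Big)=:\frac{\sqrt{nk}}{\widetilde\sigma_m}.$$

The number $\widetilde\sigma_m$ depends only on $m$ and the law of $V$, and it tends to $\sigma$. By Lemma A.3, applied conditionally, and Jensen's inequality,

$$D(t)\le kG(t\sqrt m/\widetilde\sigma_m).$$

Fix $\alpha$, $m$, and $0<t<\widetilde\sigma_mb_{\mathrm G}$. Then $D(t)\le2(s-cn)$ for some $c>0$ and all large $n$. By (4) and the usual bounded differences inequality [19, Thm. 6.2], one attack succeeds with probability at least $1-e^{-2c^2n}$. Thus $b^*(\mathcal P)\ge(\widetilde\sigma_m/\sigma)\,b_{\mathrm G}$.

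*Upper bound.* Let $\overline V$ be the average of $V_1,\dots,V_m$. By the law of large numbers, there is a sequence $\eta_m\to0$ with $\mathbb P[\overline V\le(1+\eta_m)\sigma^2]\ge1-\eta_m$. Hence

$$\mathbb P[|B_m|\le t]=\mathbb E\,G\Big(t\sqrt{m/\overline V}\Big)\ge(1-\eta_m)\,G\Big(\frac{t\sqrt m}{\sigma\sqrt{1+\eta_m}}\Big).$$

Together with (1), this gives, for large $m$,

$$b_{\mathrm{MoM}}(\mathcal P)\le\sqrt{\frac{1+\eta_m}m}\ \Phi^{-1}\Big(\frac12+\frac{\alpha m}{1-\eta_m}\Big)=(1+o(1))\,b_{\mathrm G},$$

uniformly over $0<\alpha m\le0.4$. ∎

## C Proofs for Overlapping Blocks and Dense Sketches

In this appendix, $w_j=\|a_j\|$ and $\rho_{ij}=\langle u_i,u_j\rangle=P_{ij}/\sqrt{P_{ii}P_{jj}}$. With this notation,

$$\kappa(A)=\frac1n\sum_{i,j}w_iw_j(\rho_{ij})_+^3.$$

**Lemma C.1.** *We have $\kappa(A)\le1$, with equality if and only if the row space of $A$ is spanned by the indicator vectors of a partition of $\{1,\dots,n\}$. Moreover, $\kappa(A)\le1/m+\max_{i\ne j}(\rho_{ij})_+$.*

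*Proof.* By (3), $\sum_iw_i^2\rho_{ij}^2=1$ for every nonzero column $a_j$. Since $w_iw_j\le(w_i^2+w_j^2)/2$,

$$n\kappa(A)\le\sum_{i,j}w_iw_j\rho_{ij}^2\le\sum_{i,j}w_i^2\rho_{ij}^2\le n.\tag{10}$$

Equality throughout holds exactly when no column vanishes, every $\rho_{ij}$ is 0 or 1, and $w_i=w_j$ whenever $\rho_{ij}=1$. This says that the columns are nonzero and pairwise equal or orthogonal, which is the stated condition.

For the last claim, the diagonal terms contribute $k/n$ to $\kappa(A)$. By (10), the others contribute at most $\max_{i\ne j}(\rho_{ij})_+$. ∎

### C.1 Proof of Theorem 5.1

By scaling, take $\sigma=1$. Fix $\theta\in\mathbb R$, and let $Z\sim\mathcal N(0,I_k)$ and $H(z)=F(\theta A\mathbf 1+z)$. Differentiating the Gaussian density gives

$$\frac d{d\theta}\,\mathbb Ef(\xi+\theta\mathbf 1)=\mathbb E\big[H(Z)\langle A\mathbf 1,Z\rangle\big]=:\beta\sqrt{nk}.\tag{11}$$

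We show that $\beta\le1/\Lambda(\kappa)$.

*Step 1: the average response along a column.* Define the odd function

$$\psi(x)=\frac1{2\sqrt{nk}}\sum_jw_j\,\mathbb E\big[H(\Pi_jZ+xu_j)-H(\Pi_jZ-xu_j)\big].$$

Admissibility and (3) give $|\psi|\le1/2$. Let $W\sim\mathcal N(0,1)$, let $\mathsf h_r$ be the orthonormal Hermite polynomials, and put $T_r=\sum_jw_j\mathsf h_r(\langle u_j,Z\rangle)$. For odd $r$,

$$\mathbb E[\psi(W)\mathsf h_r(W)]=\frac{\mathbb E[H(Z)T_r]}{\sqrt{nk}}.$$

In particular, $\beta=\mathbb E[\psi(W)W]$.

The variables $T_r$, $r\ge1$, are centered and mutually orthogonal, with $\mathbb ET_r^2=\sum_{i,j}w_iw_j\rho_{ij}^r$. For $r=1$ this equals $\|A\mathbf 1\|^2\le n$. For odd $r\ge3$ it is at most $\kappa n$, because $\rho_{ij}^r\le(\rho_{ij})_+^3$. Bessel's inequality and Lemma A.4 give

$$\frac{(\mathbb E[H(Z)T_1])^2}{n}+\sum_{r\ge3\text{ odd}}\frac{(\mathbb E[H(Z)T_r])^2}{\kappa n}\le\operatorname{Var}H(Z)\le\frac k4.$$

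By Parseval's identity for $\psi$, this becomes

$$\mathbb E(\psi(W)-\beta W)^2\le\kappa\big(\tfrac14-\beta^2\big).\tag{12}$$

*Step 2: small $\kappa$.* We may assume $\beta>0$. On $\{|W|\ge1/\beta\}$ we have $|\psi(W)-\beta W|\ge1/2$. Thus (12) implies $\mathbb P[|W|\ge1/\beta]\le\kappa$, that is,

$$1/\beta\ge\Phi^{-1}(1-\kappa/2).$$

*Step 3: $\kappa$ close to one.* Let $\beta_0=\frac12\mathbb E|W|=1/\sqrt{2\pi}$, so that $\beta\le\beta_0$. Put $\Delta=\mathbb E[1/2-|\psi(W)|]$. By (12),

$$\Delta\ge\tfrac14-\mathbb E\psi(W)^2\ge(1-\kappa)\big(\tfrac14-\beta_0^2\big).$$

Since $\mathbb P[|W|\le x]\le2\beta_0x$,

$$\begin{aligned}\beta_0-\beta&\ge\mathbb E\big[(\tfrac12-|\psi(W)|)\,|W|\big]=\int_0^\infty\mathbb E\big[(\tfrac12-|\psi(W)|)\,\mathbb I\{|W|>x\}\big]\,dx\\&\ge\int_0^\infty(\Delta-\beta_0x)_+\,dx=\pi\beta_0\Delta^2.\end{aligned}$$

As $\pi(1/4-\beta_0^2)^2>1/40$, we obtain $\beta\le\beta_0(1-(1-\kappa)^2/40)$. Together with Step 2, this proves $\beta\le1/\Lambda(\kappa)$.

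*Step 4: conclusion.* The bound on $\beta$ holds for every $\theta$. Integrating (11) over $[-t,t]$ gives $D(t)\le2t\sqrt{nk}/\Lambda(\kappa)$. For $t=\Lambda(\kappa)\epsilon_-/\sqrt m$, the right-hand side equals $2k\epsilon_-$. The claim now follows from (4) and Lemma A.4, exactly as in Appendix A.2. ∎

### C.2 Proof of Corollary 5.1

Here $P=\mathbf 1\mathbf 1^\top/n+P_0$, where $P_0$ projects onto a uniformly random $(k-1)$-dimensional subspace of $\mathbf 1^\perp$. Put $\lambda=(k-1)/(n-1)$. We use two standard facts about random projections, with universal constants $c_1,C_1>0$.

- For fixed $v\perp\mathbf 1$ and $\eta\in(0,1)$, we have $\|P_0v\|^2\in[1-\eta,1+\eta]\,\lambda\|v\|^2$, except with probability at most $2e^{-c_1\eta^2k}$. This is the Johnson–Lindenstrauss inequality.
- For a fixed subspace of $\mathbf 1^\perp$ of dimension $r$, all its vectors satisfy $\|P_0v\|^2\ge\lambda\|v\|^2/4$, except with probability at most $2e^{C_1r-c_1k}$. This follows from the first fact by [23, Lemma 5.1].

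*Lower bound.* Let $e_1,\dots,e_n$ be the standard basis. Apply the first fact, with $\eta=n^{-1/4}$, to the projections onto $\mathbf 1^\perp$ of all $e_i$ and $e_i\pm e_j$. With probability tending to one, $P_{ii}=1/m+o(1)$ and $P_{ij}=o(1)$, uniformly over $i\ne j$. Lemma C.1 gives $\kappa(A)\le1/m+o(1)$. The bound follows from Theorem 5.1, since $\Lambda(\kappa)\gtrsim\sqrt{\log(1/\kappa)}$.

*Upper bound.* This is the usual analysis of sparse least squares. Write $\bar v$ for the average of the coordinates of $v$. If $v$ has at most $2s$ nonzero entries, then $\|v-\bar v\mathbf 1\|^2\ge(1-2\alpha)\|v\|^2$. There are $\binom n{2s}=e^{O(s\log(1/\alpha))}$ possible supports. For $c$ small enough, the second fact and a union bound show that, with probability tending to one,

$$\|v\|\lesssim\sqrt m\,\|P_0v\|\qquad\text{for all }2s\text{-sparse }v.\tag{13}$$

Write $X=\mu_{\mathrm p}\mathbf 1+\xi+z$, where the corruption $z$ is $s$-sparse. Let $\widehat z$ minimize $\|P_0(X-z')\|$ over $s$-sparse $z'$, and let $\widehat\mu$ be the average of the coordinates of $X-\widehat z$. This estimator depends only on $AX$. For $v=\widehat z-z$, minimality gives

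$$\|P_0v\|^2\le2\langle\xi,P_0v\rangle.$$

The vector $P_0v$ lies in one of $\binom n{2s}$ subspaces of dimension at most $2s$, all determined by $A$. By the chi-squared tail bound and a union bound, with probability tending to one the projection of $\xi$ onto each of them has norm $O(\sigma_{\mathrm p}\sqrt{s\log(1/\alpha)})$. The same bound then holds for $\|P_0v\|$, and (13) yields

$$|\bar v|\le\frac{\sqrt{2s}}n\,\|v\|\lesssim\sigma_{\mathrm p}\,\alpha\sqrt{m\log(1/\alpha)}.$$

Finally, $\widehat\mu-\mu_{\mathrm p}=\bar\xi-\bar v$, and $\bar\xi/\sigma_{\mathrm p}\to0$ in probability. ∎
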